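# On the Ranks in a Face of the Set of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the minimum rank in a face of the set $\mathcal E_n$ of real $n\times n$ correlation matrices independently of $n$. If a face contains a matrix of rank $n-q$, then it contains one of rank at most $\max(2,q)$, and this is best possible for every $q\ge2$. The case $q=1$ is due to Laurent and Poljak. The bound is the first case of a topological statement: for $p\ge q\ge2$, the systems of $n$ unit vectors in $\mathbb R^p$ satisfying $q$ independent homogeneous linear relations form a $(p-q-1)$-connected space, provided that such a system exists in some dimension. We then determine all triples (dimension, minimum rank, maximum rank) of the faces of $\mathcal E_n$. As an application, a max-cut relaxation whose cost matrix is a diagonal matrix plus a matrix of rank $q$ has an optimum solution of rank at most $\max(2,q)$.

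*AMS Subject Classification:* 15B48, 52A20, 58E05, 90C22.
*Keywords and Phrases:* correlation matrix, elliptope, face, minimum rank, polygon space, max-cut.

## 1 Introduction

The **elliptope** is the convex set formed by the real $n\times n$ **correlation matrices**,

$$\mathcal E_n:=\{X\in\mathbb R^{n\times n}\mid X\succeq0,\ x_{11}=\dots=x_{nn}=1\}.$$

For a nonempty face $F$ of $\mathcal E_n$, we write $r(F)$ and $R(F)$ for the least and the greatest rank of a matrix in $F$, and we call $n-R(F)$ the **corank** of $F$. Laurent and Poljak [LP96, Question 5.5] asked for the value of $r(F)$. Two known results bear on this question.

**THEOREM 1.1** [LP96] *Every face $F$ of corank one satisfies $r(F)\le2$.*

**THEOREM 1.2** [Ba95, Pa98, Ba01] *Let $S\neq\emptyset$ be the set of positive semidefinite matrices in an affine subspace of codimension $g$ of the symmetric $N\times N$ matrices, and let $s\ge1$. If $g<\binom{s+2}2$, then $S$ contains a matrix of rank at most $s$. The same holds if $g=\binom{s+2}2$, $N\ge s+2$ and $S$ is bounded.*

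Theorem 1.2 gives $r(F)\le\sqrt{2n}$ for every face. The bound $\binom{r+1}2\le n$ is attained by extreme points [LT94], even by optima of max-cut relaxations of unweighted graphs [BN26]. It has been improved for systems with no positive definite solution [IW21], and for objectives supported on special graphs [ELV14].

Theorem 1.1 is of a different kind, since its bound does not grow with $n$. This paper asks what replaces the number 2 for a face of corank $q$. An extreme point of rank $r$ has corank at least $\binom r2$, which suggests an answer near $\sqrt{2q}$. The answer is in fact $\max(2,q)$. In particular,

$$r(F)+R(F)\le n\qquad\text{whenever } r(F)\ge3 .$$

We know of no earlier bound in terms of $q$ alone for $q\ge2$.

A face of corank $q$ consists of the Gram matrices of the systems of unit vectors that satisfy $q$ given linear relations. The solvability of such relations in unrestricted dimension is studied in [DP93] for $q=1$ and in [SCPW12] for general $q$. For $q=1$ the solutions are closed polygons with given side lengths, whose spaces have been analyzed by Morse theory; see [FF13] and its references, and [CNS25] for a related treatment of frames. We use Morse theory for $q\ge2$, where the solution space turns out to be nonempty one dimension earlier than the case of polygons would suggest.

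Section 2 collects preliminaries, among them an elementary folding argument that reaches rank $q+1$. Section 3 contains the main result: for $p\ge q\ge2$, the solutions in $\mathbb R^p$ of $q$ solvable relations form a $(p-q-1)$-connected space, which is thus nonempty for $p=q$. In Section 4 we show that this is sharp, and we list all triples $(\dim F,r(F),R(F))$. The pairs $(\dim F,R(F))$ were found in [LP96]. Section 5 gives consequences for semidefinite programs. Section 6 works out the case $n=7$, the first one in which the main result says more than Theorems 1.1 and 1.2.

## 2 Some preliminary facts

We write $\langle X,Y\rangle:=\operatorname{tr}(XY)$ for symmetric matrices, $\operatorname{col}X$ for the column space, and $e$ for the all ones vector. The rows of matrices $U,H,A$ are written $u_i^T,h_i^T,a_i^T$. Faces are always nonempty.

### 2.1 Coordinates on a face

By [LP95, LP96], the faces of $\mathcal E_n$ are the nonempty sets of the form

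$$F_V:=\{X\in\mathcal E_n\mid\ker X\supseteq V\},$$

where $V$ is a subspace of $\mathbb R^n$. The smallest face containing $X$ is $F_{\ker X}$. Hence a face of corank $q$ can be written as $F_V$ with $\dim V=q$. The relative interior of a face $F$ consists of its matrices of rank $R(F)$.

**LEMMA 2.1** [LT94, LP96] *Let $w_1,\dots,w_n$ be unit vectors spanning $\mathbb R^R$, and let $g$ be the dimension of the span of the matrices $w_iw_i^T$. The map $Y\mapsto(w_i^TYw_j)_{ij}$ is a rank preserving affine bijection from*

$$S(w_1,\dots,w_n):=\{Y\succeq0\mid w_i^TYw_i=1\text{ for all }i\}$$

*onto a face of $\mathcal E_n$ of maximum rank $R$ and dimension $\binom{R+1}2-g$. Every face arises in this way.* □

### 2.2 Folding a system of unit vectors

The next lemma adapts the familiar device of gluing Euclidean realizations along a chain of overlapping pieces, as in the tree-width bounds of [BC07, LV14].

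**LEMMA 2.2** *Let $a_1,\dots,a_n\in\mathbb R^q$ span a space of dimension less than $p$. Let $u_1,\dots,u_n$ be unit vectors spanning a space of dimension $\rho$, and set $B:=\sum_iu_ia_i^T$. Then there are unit vectors $u_1',\dots,u_n'\in\mathbb R^p$, spanning a space of dimension at least $\min(p,\rho)$, such that $B':=\sum_iu_i'a_i^T$ satisfies $B'^TB'=B^TB$.*

PROOF. Let $B_j$ and $B'_j$ be the sums of the first $j$ terms. Suppose that $u'_1,\dots,u'_{j-1}$ have been chosen with $B'^T_{j-1}B'_{j-1}=B_{j-1}^TB_{j-1}$. Then there is an isometry $\theta:\operatorname{col}B_{j-1}\to\operatorname{col}B'_{j-1}$ with $\theta B_{j-1}=B'_{j-1}$.

Write $u_j=x+z$ with $x\in\operatorname{col}B_{j-1}$ and $z\perp\operatorname{col}B_{j-1}$. Since $\operatorname{rank}B'_{j-1}<p$, there is a unit vector $z'\in\mathbb R^p$ orthogonal to $\operatorname{col}B'_{j-1}$. We take it orthogonal to $u'_1,\dots,u'_{j-1}$ if these do not span $\mathbb R^p$. The unit vector $u'_j:=\theta x+\|z\|z'$ satisfies $B'^T_{j-1}u'_j=B_{j-1}^Tu_j$, and so $B'^T_jB'_j=B_j^TB_j$.

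If $u_j$ is not in the span of its predecessors, then $z\ne0$. In that case $u'_j$ is not in the span of its predecessors either, unless that span is already $\mathbb R^p$. □

**COROLLARY 2.3** *A face of corank $q$ contains a matrix of each rank $p$ with $q+1\le p\le n-q$.*

PROOF. Let the columns of $A$ be a basis of the kernel of a matrix $\operatorname{Gram}(u_1,\dots,u_n)$ in the relative interior of the face. Apply Lemma 2.2, in which $B=0$ and $\rho=n-q$. □

## 3 The minimum rank in a face of corank $q$

For a subspace $V$ of $\mathbb R^n$, set

$$\mathcal P_p(V):=\{U\in\mathbb R^{n\times p}\mid UU^T\in F_V\}.$$

If the columns of $A$ are a basis of $V$, this is the space of systems of unit vectors $u_1,\dots,u_n\in\mathbb R^p$ with $\sum_iu_ia_i^T=0$. A space is **$j$-connected** if it is nonempty and every map into it from a sphere of dimension at most $j$ is null-homotopic. Thus $(-1)$-connected means nonempty.

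**THEOREM 3.1** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $q\ge2$ with $F_V\neq\emptyset$. Then $\mathcal P_p(V)$ is $(p-q-1)$-connected for every $p\ge q$.*

The statement is false for $q=1$, as $V=\operatorname{span}(1,1,1)$ and $p=1$ show. Taking $p=q$ and $p=q+1$, and using Theorem 1.1 for $q=1$ and a rank one matrix for $q=0$, we obtain the following.

**COROLLARY 3.2** *Every face $F$ of corank $q$ satisfies $r(F)\le\max(2,q)$. If $q\ge2$, then the matrices of rank at most $q+1$ in $F$ form a path connected set.* □

To prove Theorem 3.1, we relax the lengths of the vectors and introduce an energy that vanishes exactly when they are correct. For generic data, every other critical point of this energy has large index. The general case then follows by approximation.

Throughout this section $p\ge q\ge2$, $A$ is an $n\times q$ matrix of rank $q$, $V:=\operatorname{col}A$ and $W:=V^\perp$. We write $W^p$ for the space of $n\times p$ matrices with columns in $W$.

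### 3.1 Generic data

Let $\Lambda$ be the space of vectors $t\in\mathbb R^n$ such that $\sum_it_i(a_i^Tx)^4=0$ for all $x\in\mathbb R^q$. Let $\mathcal B\subseteq\mathbb R^n$ be the image of the polynomial map

$$(t,S)\longmapsto\big(t_i^2(a_i^TSa_i)^3-t_i(a_i^TSa_i)^2\big)_{1\le i\le n},$$

where $t\in\Lambda$ and $S$ is a symmetric $q\times q$ matrix. For a vector $b\in\mathbb R^n$ with positive entries, we call the pair $(A,b)$ **generic** if

- (G1) any $q$ rows of $A$ are linearly independent;
- (G2) $\dim\Lambda=\max\big(0,\,n-\binom{q+3}4\big)$;
- (G3) $b\notin\mathcal B$.

Conditions (G1) and (G2) hold on a nonempty Zariski open set of matrices $A$, because the fourth powers of linear forms span the $\binom{q+3}4$-dimensional space of quartic forms.

**LEMMA 3.3** *Assume (G1). If $D$ is a diagonal matrix and $V$ contains a nonzero vector of the form $Dx$, then $D$ is injective on $W$.*

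PROOF. By (G1), a nonzero vector of $V$ has at most $q-1$ zero entries. Hence at most $q-1$ diagonal entries of $D$ vanish. Again by (G1), a nonzero vector of $W$ has more than $q$ nonzero entries. □

**LEMMA 3.4** *Assume (G1) and (G2), and let $X\succeq0$ have positive diagonal and satisfy $XA=0$. Then there are matrices $X'\succeq0$ arbitrarily close to $X$ such that $X'A=0$ and $(A,\operatorname{diag}X')$ is generic.*

PROOF. If $\Lambda=0$, then $\mathcal B=\{0\}$ and we take $X'=X$. Otherwise $n>\binom{q+3}4\ge2q$. Since $q\ge2$, we have

$$\dim\Lambda+\binom{q+1}2=n-\binom{q+3}4+\binom{q+1}2<n .$$

Hence $\mathcal B$ has measure zero.

Let $\mathcal S$ be the space of symmetric matrices with columns in $W$. We show that $\operatorname{diag}:\mathcal S\to\mathbb R^n$ is onto. If not, some diagonal matrix $D\neq0$ is orthogonal to $\mathcal S$, that is, $DW\subseteq V$. As $X$ has positive diagonal, no coordinate vanishes identically on $W$, and so $DW\ne0$. Lemma 3.3 gives $n-q\le q$, a contradiction.

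The preimage of $\mathcal B$ in $\mathcal S$ therefore has measure zero. Its complement is dense in the cone of positive semidefinite matrices of $\mathcal S$, since this cone has nonempty interior. □

### 3.2 The critical points of the energy

Let $\psi(\tau):=\tau-1-\log\tau$ for $\tau>0$. On the open set $\Omega:=\{U\in W^p\mid u_i\ne0\text{ for all }i\}$ we define

$$f_b(U):=\sum_{i=1}^nb_i\,\psi\big(\|u_i\|^2/b_i\big).$$

This function is nonnegative, and it vanishes exactly when $\|u_i\|^2=b_i$ for all $i$. Its sublevel sets are compact. The **index** of a critical point, degenerate or not, is the number of negative eigenvalues of the Hessian.

**PROPOSITION 3.5** *Let $(A,b)$ be generic, and let $b$ be the diagonal of a matrix $X\succeq0$ with $XA=0$. Then every critical point $U$ of $f_b$ with $f_b(U)>0$ has index at least $p-q+1$.*

PROOF. Set $y_i:=\|u_i\|^2$, $d_i:=1-b_i/y_i$ and $D:=\operatorname{Diag}(d)$. We have $D\neq0$ because $f_b(U)>0$. For $H\in W^p$,

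$$f_b(U+\tau H)=f_b(U)+2\tau\sum_id_iu_i^Th_i+\tau^2\mathcal H(H)+O(\tau^3),$$

where

$$\mathcal H(H):=\sum_id_i\|h_i\|^2+2\sum_i\frac{b_i}{y_i^2}(u_i^Th_i)^2.\tag{3.6}$$

Since $U$ is critical, the columns of $DU$ lie in $V$. Thus $DU=AM$ for some $q\times p$ matrix $M$. As $U^TA=0$, it follows that

$$\sum_id_iu_iu_i^T=U^TDU=0,\qquad\sum_id_iy_i=0.\tag{3.7}$$

Therefore

$$\langle D,X\rangle=\sum_id_iy_i(1-d_i)=-\sum_id_i^2y_i<0,$$

and there is a vector $w\in W$ with $w^TDw<0$. We have $DU\neq0$, so Lemma 3.3 yields $\operatorname{rank}U=\operatorname{rank}DU=\operatorname{rank}M\le q$.

For $0\ne z\in\ker U$ we have $\mathcal H(wz^T)=\|z\|^2w^TDw<0$. These are the usual descent directions for a low-rank factorization [BM03, BVB20]. They show that the index is at least $p-\operatorname{rank}U$, which suffices if $\operatorname{rank}U<q$.

Suppose that $\operatorname{rank}U=q$. After an orthogonal transformation of $\mathbb R^p$, the last $p-q$ columns of $U$ vanish. By (3.6), $\mathcal H$ is then the direct sum of a form in the first $q$ columns of $H$ and a form in the last $p-q$ columns. The latter has index at least $p-q$, and it remains to find one negative direction for the former.

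So we may assume that $p=q$ and that $M$ is invertible, and we suppose for a contradiction that $\mathcal H\ge0$. From $d_iu_i=M^Ta_i\neq0$ we see that no $d_i$ vanishes.

**CLAIM 3.8** *At least $q+1$ of the numbers $d_i$ are negative.*

PROOF. We have $U^TDU=0$, $w^TDU=w^TAM=0$ and $w^TDw<0$. Hence $\operatorname{col}U+\mathbb Rw$ has dimension $q+1$, and $x^TDx\le0$ on this space. It therefore meets the coordinate subspace indexed by $\{i\mid d_i>0\}$ only in $0$. □

Consider the space

$$\mathcal T:=\{H\in\mathbb R^{n\times q}\mid u_i^Th_i=0\text{ for all }i\}$$

with the bilinear form $Q(H,H'):=\sum_id_ih_i^Th'_i$. By Claim 3.8, $Q$ has at least $(q+1)(q-1)=q^2-1$ negative eigenvalues. For $B\in\mathbb R^{q\times q}$, define $H^B\in\mathcal T$ by

$$h_i^B:=Bu_i-\frac{u_i^TBu_i}{y_i}\,u_i .$$

These matrices form a subspace $\mathcal N$ of $\mathcal T$, and $\dim\mathcal N\le q^2-1$ because $H^I=0$.

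**CLAIM 3.9** *$Q(G,G)\le0$ for all $G\in\mathcal N$.*

PROOF. For $H\in\mathcal T$ we have

$$Q(H,H^B)=\operatorname{tr}(BU^TDH)=\operatorname{tr}(BM^TA^TH).$$

Since $M$ is invertible, the $Q$-orthogonal space of $\mathcal N$ in $\mathcal T$ is $\mathcal T\cap W^q$. On this space $Q(H,H)=\mathcal H(H)\ge0$.

Suppose that $Q(G,G)>0$ for some $G\in\mathcal N$. The $Q$-orthogonal space of $G$ has as many negative eigenvalues as $\mathcal T$, so it contains a negative definite subspace of dimension $q^2-1$. On this subspace, orthogonality to $\mathcal N$ amounts to at most $q^2-2$ linear conditions. Hence some $H$ orthogonal to $\mathcal N$ has $Q(H,H)<0$, a contradiction. □

By (3.7) we have $\sum_id_i\|Bu_i\|^2=0$. Consequently the quadratic form

$$\Psi(B):=\sum_i\frac{d_i}{y_i}(u_i^TBu_i)^2=-Q(H^B,H^B)$$

is positive semidefinite on $\mathbb R^{q\times q}$. Its trace in the basis of matrix units is

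$$\sum_i\frac{d_i}{y_i}\|u_i\|^4=\sum_id_iy_i=0 .$$

So $\Psi$ vanishes identically.

Set $S:=MM^T$ and $\sigma_i:=a_i^TSa_i>0$. From $u_i=M^Ta_i/d_i$ we get $y_i=\sigma_i/d_i^2$, and

$$0=\Psi(xx^T)=\sum_i\frac{(a_i^TMx)^4}{d_i\sigma_i}\qquad\text{for all }x\in\mathbb R^q .$$

As $M$ is invertible, the vector $t$ with entries $t_i:=1/(d_i\sigma_i)$ belongs to $\Lambda$. Finally,

$$b_i=y_i(1-d_i)=t_i^2\sigma_i^3-t_i\sigma_i^2 .$$

Thus $b\in\mathcal B$, contrary to (G3). □

### 3.3 The sublevel sets

**LEMMA 3.10** *Under the assumptions of Proposition 3.5, the set $\Omega_c:=\{U\in\Omega\mid f_b(U)\le c\}$ is $(p-q-1)$-connected for every regular value $c>0$ of $f_b$.*

PROOF. No coordinate vanishes identically on $W$. Hence $\Omega$ is the complement in $W^p$ of $n$ subspaces of codimension $p$, and it is $(p-2)$-connected by general position. The function $f_b$ attains its minimum on $\Omega$, at a critical point of index $0$. By Proposition 3.5 this minimum is $0$, so $\Omega_c\ne\emptyset$.

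Consider a map into $\Omega_c$ from a sphere of dimension $j\le p-q-1$. It is null-homotopic in $\Omega$, and hence in $\Omega_{c'}$ for some regular value $c'>c$.

The critical points of $f_b$ with values in $[c,c']$ form a compact subset of $f_b^{-1}((c,c'))$. Let $\chi$ be a smooth function with compact support in the latter set and equal to $1$ near these critical points. Set $\tilde f:=f_b+\chi\ell$, where $\ell$ is a linear function. If $\ell$ is small, then $\tilde f$ has the same sublevel sets as $f_b$ at the levels $c$ and $c'$. Moreover, its critical points between these levels are close to those of $f_b$, and so they still have index at least $p-q+1$. By Sard's theorem we can choose $\ell$ so that they are nondegenerate.

By Morse theory [Mi63, §3; compare §22], $\Omega_{c'}$ is obtained from $\Omega_c$, up to homotopy, by attaching cells of dimension at least $p-q+1\ge j+2$. The given map is therefore null-homotopic in $\Omega_c$. □

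PROOF OF THEOREM 3.1. Let the columns of $A$ be a basis of $V$, let $X\in F_V$, and write $\mathcal P:=\mathcal P_p(V)\subseteq W^p$. This compact algebraic set is triangulable [BCR98, §9.2], so it is a retract of an open neighbourhood $\mathcal O$ in $W^p$. If $\mathcal P$ is empty, we take $\mathcal O=\emptyset$. By compactness there is $\delta\in(0,1)$ such that $\mathcal O$ contains every $U\in W^p$ with $\big|\|u_i\|^2-1\big|\le2\delta$ for all $i$. Choose $c>0$ such that $\psi(\tau)\le4c$ implies $|\tau-1|\le\delta$.

Take matrices $A_\nu\to A$ satisfying (G1) and (G2). Define $T_\nu$ by

$$T_\nu^T:=I+(A-A_\nu)(A_\nu^TA_\nu)^{-1}A_\nu^T .$$

Then $T_\nu\to I$ and $T_\nu^TA_\nu=A$. For large $\nu$, therefore, $T_\nu$ maps $W$ isomorphically onto $(\operatorname{col}A_\nu)^\perp$. Applying Lemma 3.4 to $A_\nu$ and $T_\nu XT_\nu^T$, we obtain vectors $b^\nu\to e$ such that $(A_\nu,b^\nu)$ satisfies the assumptions of Proposition 3.5.

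Let $c_\nu\in[c,2c]$ be a regular value of the corresponding energy, and set

$$K_\nu:=\{U\in W^p\mid T_\nu U\text{ has no zero row and }f_{b^\nu}(T_\nu U)\le c_\nu\}.$$

By Lemma 3.10, $K_\nu$ is $(p-q-1)$-connected. For large $\nu$ we have

$$\mathcal P\subseteq K_\nu\subseteq\mathcal O .$$

The first inclusion holds because $f_{b^\nu}(T_\nu U)\to0$ uniformly on $\mathcal P$. For the second, note that eventually $b_i^\nu\ge\frac12$ for all $i$. For $U\in K_\nu$, the squared length of the $i$-th row of $T_\nu U$ then lies between $(1-\delta)b_i^\nu$ and $(1+\delta)b_i^\nu$. Since $T_\nu\to I$ and $b^\nu\to e$, it follows for large $\nu$ that $\big|\|u_i\|^2-1\big|\le2\delta$ throughout $K_\nu$.

In particular $\mathcal O$ is nonempty, and hence so is $\mathcal P$. Being a retract of $K_\nu$, the space $\mathcal P$ is $(p-q-1)$-connected. □

Corollaries 2.3 and 3.2 leave one value undecided, and we have not been able to settle it.

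**QUESTION 3.11** *If $2\le q\le n-q$, does every face of corank $q$ contain a matrix of rank exactly $q$?*

## 4 The possible ranks and dimensions of a face

We now show that Corollary 3.2 and Theorem 1.2 account for all the nontrivial restrictions on $r(F)$ in terms of $n$, $\dim F$ and $R(F)$. For $1\le r<R$, set

$$\gamma(r,R):=\begin{cases}R+r-1&\text{if }r\le2,\\[2pt] \max\big(R+r,\ \binom{r+1}2+1\big)&\text{if }r\ge3.\end{cases}$$

This quantity is strictly increasing in $r$.

**THEOREM 4.1** *Let $n\ge1$, $k\ge0$ and $1\le r\le R$ be integers, and set $g:=\binom{R+1}2-k$. The elliptope $\mathcal E_n$ has a face of dimension $k$, minimum rank $r$ and maximum rank $R$ if and only if $g\le n$ and one of the following holds.*

*(i) $k=0$ and $r=R$.*

*(ii) $k\ge1$, $r<R$ and $g\ge\gamma(r,R)$.*

We need two constructions. The first starts from a few kernel vectors that force a much larger kernel, a phenomenon seen in rank one in [LP96, Example 5.14]. The certificate is an equilibrium stress, used as in Connelly's work on rigidity [Co82].

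**PROPOSITION 4.2** *Let $2\le r\le R$ and $n\ge\max\big(R+r,\binom{r+1}2+1\big)$.*

*(i) There is a subspace $V\subseteq\mathbb R^n$ of dimension $r$ such that $F_V$ consists of a single matrix, of rank $r$.*

*(ii) There is a face $F$ of $\mathcal E_n$ with $R(F)=R$ and $r(F)\ge r$.*

PROOF. Set $m:=n-\binom{r+1}2\ge1$. We list vectors $v_1,\dots,v_n\in\mathbb R^r$ with weights $d_1,\dots,d_n$ as follows:

- the unit vectors $e_1,\dots,e_r$, each with weight $-r$;
- the vectors $e_i-e_j$ for $i<j$, each with weight $1$;
- $m$ copies of $e$, each with weight $1/m$.

Then

$$\sum_id_iv_iv_i^T=-rI+(rI-ee^T)+ee^T=0 .$$

Let $Z$ be the matrix with rows $v_i^T$, and set $D:=\operatorname{Diag}(d)$, $L:=\operatorname{col}Z$ and $L^*:=(DL)^\perp$. Since $Z^TDZ=0$, we have $L\subseteq L^*$, and $\dim L^*=n-r$.

For $x\in L^*$, the value $x^TDx$ does not change when a vector of $L$ is added to $x$. In this way we can cancel the first $r$ coordinates of $x$, which are the only ones with negative weight. Hence $x^TDx\ge0$ on $L^*$, with equality only on $L$.

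Let $W$ be a subspace with $L\subseteq W\subseteq L^*$. For a positive vector $b$, set

$$\Sigma(b):=\{X\succeq0\mid\operatorname{col}X\subseteq W,\ \operatorname{diag}X=b\}.$$

If this set is nonempty, the congruence by $\operatorname{Diag}(b)^{-1/2}$ maps it onto a face $F_V$ with $\dim V=n-\dim W$.

Let $X_0:=ZZ^T$ and $X\in\Sigma(\operatorname{diag}X_0)$. Then $\langle D,X\rangle=\langle D,X_0\rangle=0$, so $\operatorname{col}X\subseteq L$ and $X=ZYZ^T$ for a symmetric $Y$. We have $v_i^T(Y-I)v_i=0$ for all $i$. As the matrices $v_iv_i^T$ span all symmetric matrices, $Y=I$. Thus $\Sigma(\operatorname{diag}X_0)=\{X_0\}$, and the choice $W=L^*$ proves (i).

For (ii), choose $W$ of dimension $R$ and let $P$ be the orthogonal projector onto $W$. For $\varepsilon>0$, the set $\Sigma(\operatorname{diag}(X_0+\varepsilon P))$ has maximum rank $R$. By compactness, it lies in any prescribed neighbourhood of $X_0$ once $\varepsilon$ is small. All its matrices then have rank at least $r$. □

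**COROLLARY 4.3** *Let $q\ge2$ and $n>\binom{q+1}2$. Then $\mathcal E_n$ has a face of corank $q$ and minimum rank $q$. There is also a subspace $V$ of dimension $q$ with $F_V\neq\emptyset$ such that $\mathcal P_p(V)$ is not $(p-q)$-connected for any $p\ge q$.*

PROOF. We have $n\ge2q$, so Proposition 4.2 applies with $r=q$ and $R=n-q$. Part (ii) and Corollary 3.2 give the face. For the subspace in part (i), $\mathcal P_p(V)$ is homeomorphic to the Stiefel manifold of orthonormal $q$-frames in $\mathbb R^p$, which is not $(p-q)$-connected. □

The second construction lowers the dimension of a face while keeping both extreme ranks.

**LEMMA 4.4** *If $\mathcal E_n$ has a face $F$ of dimension $k\ge2$, then $\mathcal E_{n+1}$ has a face of dimension $k-1$ with minimum rank $r(F)$ and maximum rank $R(F)$.*

PROOF. Represent $F$ as $S(w_1,\dots,w_n)$, and let $Y_0$ be an element of minimum rank. Then $Y_0\neq I$. The hyperplane $\Pi:=(Y_0-I)^\perp$ contains all the matrices $w_iw_i^T$, and hence their positive definite sum. So $\Pi$ is spanned by the extreme rays of its cone of positive semidefinite matrices. These rays have rank one, because a positive semidefinite matrix of rank at least $2$ lies in the relative interior of a face of dimension at least $3$ of the semidefinite cone.

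Since $k\ge2$, the matrices $w_iw_i^T$ do not span $\Pi$. We can therefore find a unit vector $w$ such that $ww^T$ lies in $\Pi$ but not in their span. The set $S(w_1,\dots,w_n,w)$ is contained in $S(w_1,\dots,w_n)$, and it contains both $I$ and $Y_0$. By Lemma 2.1 it has dimension $k-1$. □

PROOF OF THEOREM 4.1. We begin with necessity. Represent the face as $S(w_1,\dots,w_n)$. By Lemma 2.1, the matrices $w_iw_i^T$ span a space of dimension $g$, so $g\le n$. Suppose that the first $g$ of them form a basis. Then $w_1,\dots,w_g$ span $\mathbb R^R$. The equations $w_i^T(Y-I)w_i=0$ for $i\le g$ imply the others, and so

$$S(w_1,\dots,w_n)=S(w_1,\dots,w_g).$$

The right-hand side represents a face of $\mathcal E_g$ of corank $g-R\ge0$.

If $k=0$, then $r=R$. If $k\ge1$, the face has a nonempty relative boundary, so $r<R$. If $r\ge2$, the face of $\mathcal E_g$ is proper, and $g\ge R+1$. If $r\ge3$, Corollary 3.2 gives $g\ge R+r$, and Theorem 1.2 with $s=r-1$ and $N=R$ gives $g>\binom{r+1}2$. This proves necessity.

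For sufficiency we may assume that $n=g$, since repeating one of the vectors $w_i$ increases $n$ and changes nothing else. In case (i), take unit vectors $w_i$ for which the matrices $w_iw_i^T$ form a basis of the symmetric $R\times R$ matrices.

In case (ii), set $\gamma:=\gamma(r,R)$, so that $\gamma\le g<\binom{R+1}2$. There is a face $F$ of $\mathcal E_\gamma$ with $R(F)=R$ and $r(F)\ge r$:

- for $r=1$, take $\mathcal E_R$ itself;
- for $r=2$, take the face of $\mathcal E_{R+1}$ with kernel vector $(1,1,1,0,\dots,0)$, which contains a matrix of rank $R$ and no matrix of rank one;
- for $r\ge3$, use Proposition 4.2(ii).

Set $g':=\binom{R+1}2-\dim F$. Then $g'\le\gamma$, so $\dim F\ge1$. By necessity,

$$\gamma(r(F),R)\le g'\le\gamma(r,R).$$

Since $\gamma$ is strictly increasing in its first argument, $r(F)=r$ and $g'=\gamma$. Applying Lemma 4.4 exactly $g-\gamma$ times gives the required face of $\mathcal E_g$. □

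## 5 Consequences for optimization

Corollary 3.2 can be restated for semidefinite programs whose constraint matrices have rank one. The relevant parameter is then the excess of the number of constraints over the order of the matrix.

**COROLLARY 5.1** *Let $w_1,\dots,w_{N+q}$ span $\mathbb R^N$. If the system $w_i^TYw_i=b_i$ $(1\le i\le N+q)$ has a solution $Y\succeq0$, then it has a positive semidefinite solution of rank at most $\max(2,q)$. For $q\ge2$ and $N>\binom q2$ this bound is best possible.*

PROOF. We may discard the zero vectors $w_i$. If some solution is positive definite, a change of basis and a scaling of the $w_i$ turn the solution set into $S(w_1,\dots,w_{N+q})$, and Corollary 3.2 applies. In general, apply this to the right-hand sides $w_i^T(Y+\varepsilon I)w_i$ and let $\varepsilon\to0$. The solutions stay bounded because the $w_i$ span $\mathbb R^N$. Sharpness follows from Corollary 4.3. □

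For $q=2$ this is a convexity theorem.

**COROLLARY 5.2** *Let $\mathcal Z\subseteq\mathbb C^n$ be the solution space of two homogeneous linear equations with real coefficients. Then $\{(|z_1|^2,\dots,|z_n|^2)\mid z\in\mathcal Z\}$ is a convex cone.*

PROOF. Parametrize $\mathcal Z$ by $z_i=w_i^T\zeta$ with $\zeta\in\mathbb C^N$, where the $w_i$ are real vectors spanning $\mathbb R^N$ and $N\ge n-2$. Then $|z_i|^2=w_i^TYw_i$ with $Y:=\operatorname{Re}(\zeta\zeta^*)$, and $Y$ ranges over all positive semidefinite matrices of rank at most $2$. By Corollary 5.1, the set in question is a linear image of the whole semidefinite cone. □

Example 6.1 shows that this fails for three equations.

We turn to the semidefinite relaxation of the max-cut problem with a symmetric cost matrix $C$,

$$\min\{\langle C,X\rangle\mid X\in\mathcal E_n\}.\tag{5.3}$$

Its optimum solutions form a face $F_C$. By [LP96, Proposition 5.11], $F_C=F_V$, where $V$ is the orthogonal complement of the top eigenspace $V_{eig}$ in the dual eigenvalue problem. Laurent and Poljak deduced that $R(F_C)\le\dim V_{eig}$. Corollary 3.2 gives the complementary inequality

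$$r(F_C)\le\max(2,\ n-\dim V_{eig}).$$

There is also a bound that can be read off from $C$ without solving the dual problem. Sagnol [Sa11] showed that packing programs, which maximize a positive semidefinite objective of rank $q$, have an optimum of rank at most $q$. On the elliptope no assumption on the signs of the eigenvalues is needed.

**THEOREM 5.4** *If $C$ is the sum of a diagonal matrix and a symmetric matrix of rank $q$, then (5.3) has an optimum solution of rank at most $\max(2,q)$. For $q\ge2$ and $n>\binom{q+1}2$ this bound is best possible.*

PROOF. The diagonal part is constant on $\mathcal E_n$. So we may assume that $q\ge1$ and $C=AJA^T$, where $A$ is an $n\times q$ matrix of rank $q$ and $J$ is symmetric and invertible. Let $X=UU^T$ be optimal, with $U\in\mathbb R^{n\times n}$, and set $B:=\sum_iu_ia_i^T$. The optimum value is $\operatorname{tr}(JB^TB)$. If $B=0$, then $F_{\operatorname{col}A}$ is nonempty and all its matrices are optimal, so Corollary 3.2 applies.

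Suppose that $B\ne0$. By the description of the normal cone of $\mathcal E_n$ [LP96, Theorem 2.9], there is a diagonal matrix $D=\operatorname{Diag}(d)$ with $(C+D)U=0$. That is,

$$BJa_i+d_iu_i=0\qquad(1\le i\le n).$$

Let $I_0:=\{i\mid d_i=0\}$, and let $L$ be a $q$-dimensional subspace containing $\operatorname{col}B$. For $i\notin I_0$ we have $u_i\in L$. Hence the columns of

$$B_0:=\sum_{i\in I_0}u_ia_i^T=B-\sum_{i\notin I_0}u_ia_i^T$$

lie in $L$. For $i\in I_0$, the vectors $a_i$ lie in $\ker(BJ)$, which has dimension less than $q$. Lemma 2.2 with $p=q$ gives unit vectors $u_i'\in L$ $(i\in I_0)$ such that $B_0':=\sum_{i\in I_0}u_i'a_i^T$ satisfies $B_0'^TB_0'=B_0^TB_0$. After applying an orthogonal transformation of $L$ to these vectors, we have $B_0'=B_0$. Replacing $u_i$ by $u_i'$ for $i\in I_0$ leaves $B$ unchanged and gives an optimum of rank at most $q$.

For sharpness, take $C=AA^T$, where $F_{\operatorname{col}A}$ is the face of corank $q$ from Corollary 4.3. Then $F_C=F_{\operatorname{col}A}$. □

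## 6 The elliptope $\mathcal E_7$

By Theorem 4.1, for $n\le6$ every face of positive dimension contains a matrix of rank at most $2$. For $n=7$, the extreme points have rank $1$, $2$ or $3$, and the other faces are as follows.

| $R(F)$ | dimensions with $r(F)=1$ | with $r(F)=2$ | with $r(F)=3$ |
|---|---|---|---|
| 2 | 1 | – | – |
| 3 | 1, 2, 3 | 1, 2 | – |
| 4 | 3, 4, 5, 6 | 3, 4, 5 | 3 |
| 5 | 8, 9, 10 | 8, 9 | – |
| 6 | 14, 15 | 14 | – |
| 7 | 21 | – | – |

The $8$-dimensional faces have corank $2$ and are given by seven independent equations. Theorems 1.1 and 1.2 would allow them to have minimum rank $3$, but Theorem 3.1 excludes this.

The table also predicts a face of positive dimension with minimum rank $3$. Such a face was exhibited for $n=9$ in [LP96, Example 5.8]. Here is an explicit one for the least possible order.

**EXAMPLE 6.1** Let $F$ consist of the Gram matrices of unit vectors $u_1,\dots,u_7$ satisfying

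$$\begin{aligned}\sqrt5\,u_1&=u_4+u_5-u_6-u_7,\\ \sqrt5\,u_2&=u_4-u_5+u_6-u_7,\\ \sqrt5\,u_3&=u_4-u_5-u_6+u_7.\end{aligned}$$

Set $u_0:=u_4+u_5+u_6+u_7$. Summing the squared lengths of these four combinations gives $\|u_0\|^2+15=16$, so $u_0$ is a unit vector. The vectors $u_4,\dots,u_7$ are the four vectors

$$\tfrac14\big(u_0+\sqrt5(\epsilon_1u_1+\epsilon_2u_2+\epsilon_3u_3)\big),\qquad\epsilon_i=\pm1,\quad\epsilon_1\epsilon_2\epsilon_3=1 .$$

Given unit vectors $u_0,\dots,u_3$, these four vectors have length $1$ if and only if

$$u_0^Tu_i+\sqrt5\,u_j^Tu_l=0\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.$$

Orthonormal vectors $u_0,\dots,u_3$ satisfy these three conditions, so $R(F)=4$ and $\dim F=6-3=3$. Every solution has $|u_j^Tu_l|\le1/\sqrt5<1/2$ for $1\le j<l\le3$. The Gram matrix of $u_1,u_2,u_3$ is therefore strictly diagonally dominant, and hence nonsingular. Thus $r(F)=3$ and $r(F)+R(F)=7$. □
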